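# Averaged Sub-Goal Trees – Optimal Drift in Goal-Based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-goal trees plan between any two of $N$ states by choosing midpoints recursively, using about $\log_2N$ fitted value functions. Jurgenson et al. (2020) proved that if each fit is accurate to $\epsilon$ everywhere, the plan costs at most $4N\log_2(N)\epsilon$ more than the optimum. We show that the exact worst case is $4(N-1)\epsilon$. We then go further with a dynamic programming equation that averages over several of the best midpoints. Its expected excess cost is at most $32\Phi(h)$, where $h$ is the number of steps of a shortest path and $\Phi(h)$ bounds the sum of the $h$ largest errors within each fit. For every error profile $\Phi$, this is optimal up to a constant among all planners that work from estimated edge costs. Errors of size $\epsilon$ in the $\ell_p$ norm give excess cost $O(h^{1-1/p}\epsilon)$, which is independent of the horizon when $p=1$. The sequential Bellman method loses $\Omega(h\epsilon)$ for every $p$. We also give a guarantee in terms of the mean regression error.

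## 1 Introduction

A goal-based planner must connect many start states to many goals. When the state space is large, its value functions are fitted by regression, and the fitting errors accumulate along the planned trajectory. The resulting excess cost is called *drift*.

Jurgenson et al. (2020) addressed drift with the *sub-goal tree* (SGT), which selects a midpoint between start and goal and recurses on both halves. Their dynamic programming equation, SGTDP, solves the all-pairs shortest path problem on $N$ nodes in $\log_2N$ updates. Their guarantee for its approximate version is a drift of $O(N\log(N)\epsilon)$ under uniform errors $\epsilon$. This bound charges every decision for the worst error anywhere in the graph, and it grows with $N$ even for nearby goals. They left bounds in $p$-norms open.

Our starting point is that a long shortest path has many equally good midpoints. A minimum discards this redundancy, and one underestimated entry can decide it. We instead average over the best $r_k$ midpoints at level $k$, with $r_k$ growing almost as fast as the path length. Without errors, this still computes exact shortest-path costs. With errors, each entry of a high-level fit has exponentially small influence. We also erase loops after each level of prediction, so that no error is counted repeatedly.

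The outcome is that *all the approximate updates together cause no more drift, up to a constant, than a single worst-case perturbation of the edge costs*. Table 1 lists some special cases. The assumption in its second row is weaker than a uniform bound, and it separates all three methods.

| Absolute errors in each fit | Sequential | SGTDP | Averaged SGT |
|---|---|---|---|
| all are at most $\epsilon$ | $\Theta(N\epsilon)$ | $4(N-1)\epsilon$ | $\Theta(h\epsilon)$ |
| the $N$ largest average at most $\epsilon$ | $\Theta(N^2\epsilon)$ | $\Omega(N\log(N)\epsilon)$ | $\Theta(N\epsilon)$ |
| $\ell_2$ norm at most $\epsilon$ | $\Theta(N\epsilon)$ | $\Omega(\sqrt N\epsilon)$ | $\Theta(\sqrt h\,\epsilon)$ |
| $\ell_1$ norm at most $\epsilon$ | $\Theta(N\epsilon)$ | $\Omega(\log(N)\epsilon)$ | $\Theta(\epsilon)$ |

*Table 1: Worst-case drift, as established in Section 4. Here $h<N$ is the number of steps of a shortest path for the query.*

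Finally, we consider batch reinforcement learning (RL), where only the mean error over random pairs of states is controlled. There we bound the drift in terms of the relative width of a corridor from start to goal.

## 2 Related work

Composing goal-conditioned values through an intermediate state goes back to Kaelbling (1993). The closest work to ours is Jurgenson et al. (2020), whose framework we adopt and whose Theorem 1 and Propositions 1–2 we strengthen.

Several recent methods build on the same recursion. Park et al. (2025) soften the optimization over sub-goals with an expectile over states of a recorded trajectory, to limit the exploitation of errors. Our averaging has the same motivation. Jeon and Lee (2026) bound bootstrap depth and value error for pairs on a recorded trajectory. Chowdhury et al. (2026) identify the fixed point of the error-free update under stochastic dynamics. Ke et al. (2026) analyze recursive refinement when the candidate set contains a contracting sub-goal. To our knowledge, none of these works improves the drift bound for approximate SGTDP.

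Our tools have several precedents. The mean of the smallest values is a form of conditional value-at-risk (Rockafellar and Uryasev, 2000). The abundance of midpoints on long paths was used to save computation by Ullman and Yannakakis (1991) and Zwick (2002), whereas we use it to suppress errors. Telescoping the errors along a non-stationary greedy policy is a known technique (e.g., Scherrer and Lesner, 2012), and $L_p$ bounds for the Bellman recursion were developed by Munos and Szepesvári (2008). Section 5 uses min-wise sampling (Broder, 1997) and corridors like those in the analysis of probabilistic roadmaps (Kavraki et al., 1998).

## 3 Problem Formulation and Notation

Let $S$ be a set of $N\ge2$ states, with edge costs $c:S^2\to[0,\infty]$ and $c(s,s)=0$. Missing edges have infinite cost. We write $V^*(s,g)$ for the least cost of a trajectory from $s$ to $g$. The *drift* of such a trajectory is its cost minus $V^*(s,g)$.

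A *fit* of a target $Y$ on $S^2$ is a function $Y+e$, where the error $e$ is real-valued. Thus infinite entries remain infinite. Errors may be chosen adversarially.

**Notation:** The *segments* of a trajectory $\tau=s_0,\dots,s_h$ are the pairs $(s_t,s_{t+1})$. For a function $f$ on pairs, let $f(\tau)=\sum_t f(s_t,s_{t+1})$. A trajectory is *simple* if its states are distinct. To *erase loops* is to repeatedly cut out the part between two visits to a state, until the trajectory is simple. This preserves the endpoints and only removes segments, so it cannot increase $f(\tau)$ when $f\ge0$.

Let $\|e\|_p=(\sum_{x\in S^2}|e(x)|^p)^{1/p}$, and let $\|e\|_{(n)}$ be the sum of the $n$ largest values of $|e|$. An *error profile* is a function
$$\Phi(n)=\delta_1+\dots+\delta_n,\qquad \delta_1\ge\dots\ge\delta_N\ge0 .$$
We say that $e$ *obeys* $\Phi$ if $\|e\|_{(n)}\le\Phi(n)$ for $1\le n\le N$. By Hölder's inequality, if $\|e\|_p\le\epsilon$ then $e$ obeys the profile $n^{1-1/p}\epsilon$.

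## 4 Approximate Dynamic Programming

We first recall SGTDP. Whenever we discuss it, $N$ is a power of two. Let
$$(TV)(s,g)=\min_m\{V(s,m)+V(m,g)\}.$$
Approximate SGTDP fits $\hat V_0$ to $c$ and $\hat V_k$ to $T\hat V_{k-1}$. Its *greedy trajectory* of depth $0$ is a single edge. At depth $k$, it selects a minimizer $m$ in $(T\hat V_{k-1})(s,g)$ and joins the greedy trajectories of depth $k-1$ for $(s,m)$ and $(m,g)$. Proposition 2 of Jurgenson et al. (2020) bounds the drift at depth $\log_2N$ by $4N\log_2(N)\epsilon$, provided that no error exceeds $\epsilon$ in absolute value.

### 4.1 Averaged Sub-Goal Tree Dynamic Programming

For $1\le r\le N$, define
$$(T_rV)(s,g)=\min_{A\subseteq S,\ |A|=r}\ \frac1r\sum_{m\in A}\big[V(s,m)+V(m,g)\big].\tag{1}$$
Then $T_1=T$. Computing one entry takes $O(N)$ operations for every $r$. We use the schedule
$$r_k=\Big\lceil\frac{2^k}{2k(k+1)}\Big\rceil,\qquad \ell_0=1,\qquad \ell_k=2\ell_{k-1}-r_k+1,\qquad K=\lceil\log_2N\rceil+1 .$$
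Since $2^K<4N$, we have $r_k\le N$ for $k\le K$. The next theorem shows that averaging costs only one additional level.

**Theorem 1.** *Let $W_0=c$ and $W_k=\min\{W_{k-1},\,T_{r_k}W_{k-1}\}$. Then $V^*(s,g)\le W_k(s,g)\le c(\tau)$ for every trajectory $\tau$ from $s$ to $g$ with at most $\ell_k$ steps. Moreover, $\ell_k>2^{k-1}$, and hence $W_K=V^*$.*

All proofs appear in the appendix.

### 4.2 Averaged SGT Approximate DP

The approximate recursion is
$$Y_0=c,\qquad Y_k=\min\{\hat W_{k-1},\,T_{r_k}\hat W_{k-1}\},\qquad \hat W_k=Y_k+e_k\ge0 .\tag{2}$$
We store $\hat W_0,\dots,\hat W_{K-1}$. Non-negativity is enforced by clipping each fit at zero, which increases no absolute error because $Y_k\ge0$.

Suppose that $e_k$ obeys a profile $\Phi_k$. Set
$$\lambda_k=4(k+3)^22^{-k},\qquad \beta_k=\max\big\{2^{2-k},\min\{1,\lambda_k\}\big\},$$
$$n_D=\lceil2^{D-2}\rceil,\qquad \Delta_D=\sum_{k=0}^{D-1}\beta_k\Phi_k(n_D).$$
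The quantity $\Delta_D$ is the allowance for errors in a tree of depth $D$.

> **Algorithm 1: Averaged SGT prediction** for $s\ne g$
>
> 1. Choose $D\in\{1,\dots,K\}$ to minimize $(T_{r_D}\hat W_{D-1})(s,g)+\Delta_D$, and call the minimum $\bar V(s,g)$. Set $\tau_D=(s,g)$.
> 2. For $k=D,\dots,1$:
>    - Process each segment $x$ of $\tau_k$. If $k<D$ and $\hat W_{k-1}(x)\le(T_{r_k}\hat W_{k-1})(x)$, keep it. Otherwise, split it at a uniformly random member of a minimizing set for $(T_{r_k}\hat W_{k-1})(x)$.
>    - Erase loops to obtain $\tau_{k-1}$.
> 3. Return $\tau_0$.

The midpoints of one level can be computed concurrently, so prediction needs $O(\log N)$ rounds of value function evaluations. We now state our main result.

**Theorem 2.** *Suppose that $e_k$ in (2) obeys $\Phi_k$ for each $k<K$. For all $s\ne g$ and every simple trajectory $\tau$ from $s$ to $g$ with $h$ steps, Algorithm 1 satisfies*
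$$V^*(s,g)\ \le\ \mathbb E\,c(\tau_0)\ \le\ \bar V(s,g)\ \le\ c(\tau)+2\sum_{k=0}^{K-1}\beta_k\Phi_k(h).$$
*In particular, if all errors obey one profile $\Phi$ and $\tau$ is a shortest path, the expected drift is at most $32\Phi(h)$. If $\|e_k\|_p\le\epsilon$ for all $k$, where $1\le p\le\infty$, this gives $32h^{1-1/p}\epsilon$.*

The theorem bounds the error of the value $\bar V$ as well as that of the trajectory. Since $\beta_k$ decays geometrically, long-range fits may be much worse than short-range ones. Even $\Phi_k=(1.9)^k\Phi$ gives drift $O(\Phi(h))$.

The profile is used only to adapt to $h$: if $\Delta_D$ is omitted from line 1, the expected drift is at most $32\Phi(N)$. Randomization is also inessential. The appendix gives a deterministic variant, with some additional lookahead, whose drift is at most $160\Phi(h)$.

Theorem 2 can be improved only in its constant, even with unlimited computation and no errors after the first fit.

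**Proposition 1.** *Let $2\le h\le N/2$ and let $\Phi$ be any profile. Consider any planner, possibly randomized, whose only information about $c$ is a fit with error obeying $\Phi$. On some instance whose shortest path has $h$ steps, its expected drift is at least $\Phi(h)/2$.*

We next compare with the two existing recursions. The *sequential* method fits $\hat V^B_0$ to $c$ and $\hat V^B_k$ to $T^B\hat V^B_{k-1}$, where $(T^BV)(s,g)=\min_m\{c(s,m)+V(m,g)\}$. Starting at $s_0=s$, it chooses $s_{t+1}$ as a minimizer in $(T^B\hat V^B_{N-t-2})(s_t,g)$ for $t\le N-2$, and ends at $s_N=g$.

**Proposition 2.** *Suppose that no error exceeds $\epsilon$ in absolute value.*

*(a) The greedy SGTDP trajectory has drift at most $4(N-1)\epsilon$. For every power of two $N\ge4$, some greedy trajectory on some $N$-node instance attains this value.*

*(b) The sequential trajectory has drift at most $2(N-1)\epsilon$.*

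Part (a) gives the sharp form of the bound of Jurgenson et al. (2020), under their hypotheses and for their algorithm. Part (b) corrects their Proposition 5, which asserts quadratic drift for the sequential method. The argument there controls only the accumulated errors of the value functions, not the error of each update. Under a uniform bound on each update, both methods have linear drift.

**Why not keep the minimum?** The methods separate once errors are uneven. One wrong entry per fit is enough.

**Proposition 3.** *Let $\eta>0$, and let $h$ be a power of two with $4\le h\le N/2$. For each method below, there is an instance whose shortest path has $h$ steps, with non-negative fits that each err in at most one entry and by at most $\eta$, such that:*

*(a) SGTDP has drift at least $(\log_2h-1)\eta$;*

*(b) the sequential method has drift at least $(h-2)\eta$.*

Under the same condition on the errors, Theorem 2 gives $32\eta$. The graphs in the proof have no cycles other than self-loops, so loop erasure alone does not help. Taking $h=N/2$, with $\eta=N\epsilon$ or $\eta=\epsilon$, gives the separations in Table 1.

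## 5 Batch RL with Averaged Sub-Goal Trees

Regression on uniformly drawn pairs controls the mean error
$$\Big(N^{-2}\sum_{x\in S^2}|e_k(x)|^p\Big)^{1/p}\le\epsilon .\tag{3}$$
Theorem 2 then gives drift $32h^{1-1/p}N^{2/p}\epsilon$. By Proposition 1, the factor $N^{2/p}$ is unavoidable when competing with a single path. It can be removed when a route has room around it, as in motion planning on a fine grid.

A *corridor* of width $w$ and length $h\ge1$ is a sequence $B$ of disjoint sets $B_0,\dots,B_h$, each with $w$ states. Its *relative width* is $\alpha=w/N$. Its cost is $c_B=\mathbb E\,c(u_0,\dots,u_h)$, where the $u_i$ are independent and uniform on $B_i$.

Fix $w$ and $H\ge2$ with $wH\le N$, and let $D$ be the least integer with $\ell_D\ge H$. We make three changes.

1. Use $wr_k$ in place of $r_k$, both in (2) and in prediction.
2. Predict from the fixed depth $D$, and apply the test for keeping a segment also when $k=D$.
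3. At each level, give all states fresh independent priorities, uniform on $[0,1]$. From each minimizing set, select the member with the least priority.

**Theorem 3.** *Let $1\le p<\infty$ and suppose that (3) holds for all $k<D$. For every corridor $B$ of width $w$ and length $h\le H$, with $(s,g)$ uniform on $B_0\times B_h$,*
$$\mathbb E\,c(\tau_0)\le c_B+C\,H^{1-1/p}(\log_2H)^{1/p}\,\alpha^{-2/p}\,\epsilon,$$
*where $C$ is an absolute constant. Conversely, if $2wH\le N$, every planner that sees $c$ only through a fit satisfying (3) exceeds $c_B$ in expectation by at least $\frac12H^{1-1/p}\alpha^{-2/p}\epsilon$ on some such corridor.*

For least squares, the excess cost is $O(\sqrt{H\log H}\,\epsilon/\alpha)$, with one regression per level. Disjointness forces $\alpha\le1/(h+1)$, but $\alpha$ does not shrink when the grid is refined.

## 6 Conclusion

We determined the exact worst-case drift of SGTDP under uniform errors. We then showed that averaging over midpoints attains the optimal drift, up to a constant, for every error profile, while keeping logarithmically many value functions. Our results concern deterministic graphs and assume the stated accuracy of each fit. We have not evaluated the method empirically.

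Two questions remain: (1) is the logarithm in Theorem 3 necessary? (2) can the guarantee of Theorem 2 be obtained with one value function, updated in place?

## Appendix A. Proofs

We begin with the properties of the schedule.

**Lemma 1.**

*(i) $2^{k-1}<\ell_k\le2^k$ for all $k\ge0$.*

*(ii) If $\ell_{k-1}<h\le\ell_k$, then for at least $r_k$ integers $i$, both $i$ and $h-i$ lie in $[1,\ell_{k-1}]$.*

*(iii) $\sum_{j>k}2/r_j\le\lambda_k$, $\ \sum_{k\ge0}\lambda_k=144$, and $\sum_{k\ge0}\beta_k<16$.*

*Proof.* (i) We have $\ell_k2^{-k}=1-\sum_{j=1}^k(r_j-1)2^{-j}$. The sum is non-negative and less than $\sum_{j\ge1}\frac1{2j(j+1)}=\frac12$.

(ii) Every integer $i\in[h-\ell_{k-1},\ell_{k-1}]$ works. There are $2\ell_{k-1}-h+1\ge r_k$ of them.

(iii) For a monic quadratic $P$,
$$\sum_{j\ge a}P(j)2^{-j}=2^{1-a}\big(P(a)+P'(a)+3\big).$$
Therefore
$$\sum_{j>k}\frac2{r_j}\le4\sum_{j>k}j(j+1)2^{-j}=4(k^2+5k+8)2^{-k}\le\lambda_k .$$
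The same identity gives $\sum_{k\ge0}\lambda_k=144$ and $\sum_{k\ge10}\lambda_k=792/512<2$. Finally, $\sum_{k\le9}\beta_k\le4+2+8$, and $\beta_k\le\lambda_k$ for all $k$. ∎

**Proof of Theorem 1**

If $W_{k-1}\ge V^*$, the triangle inequality shows that each term averaged in $(T_{r_k}W_{k-1})(s,g)$ is at least $V^*(s,g)$. Thus $W_k\ge V^*$ by induction.

For the upper bound, we may assume that $\tau=u_0,\dots,u_h$ is simple. The case $k=0$ is immediate. If $h\le\ell_{k-1}$, use $W_k\le W_{k-1}$. Otherwise, Lemma 1(ii) and the induction hypothesis give $r_k$ distinct states $u_i$ with $W_{k-1}(s,u_i)+W_{k-1}(u_i,g)\le c(\tau)$. Take them as the set $A$ in (1). Finally, $\ell_K>2^{K-1}\ge N$ by Lemma 1(i). ∎

**Proof of Theorem 2**

We analyze the predicted trajectory and the competing trajectory with one construction.

A *refinement* of depth $D$ and width $w$ is a random sequence of simple trajectories $\tau_D=(s,g),\tau_{D-1},\dots,\tau_0$. Step $k$ produces $\tau_{k-1}$ from $\tau_k$ as follows. Based on the past, each segment is either kept or assigned a set of $wr_k$ states. In the latter case it is split at a state that, given the past, is uniform on that set. We say that its two halves are *created* in step $k$. The draws for different segments may be dependent. Loops are then erased.

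Every segment of $\tau_k$ was created in some step $j>k$, unless $(s,g)$ has not yet been split.

**Lemma 2.** *Suppose that $\Pr[a\in\tau_j]\le\theta$ for all states $a$ and levels $j$. Let $d_k(x)$ be the probability that $x$ is a segment of $\tau_k$ and was created in some step $j>k$. Then*
$$\sum_xd_k(x)\le2^{D-k},\qquad d_k(x)\le\min\{1,\ \theta\lambda_k/w\}.$$

*Proof.* Each step at most doubles the number of segments, which gives the first bound. Since $\tau_j$ is simple, at most one of its segments starts at $a$, and at most one ends at $b$. Given the past, step $j$ therefore creates $(a,b)$ with probability at most
$$\frac{\mathbf 1\{a\in\tau_j\}+\mathbf 1\{b\in\tau_j\}}{wr_j}.$$
Take expectations, sum over $j>k$, and apply Lemma 1(iii). ∎

*Step 1: the error collected by a refinement.* Consider a refinement of width $1$ whose first step splits $(s,g)$. Lemma 2 with $\theta=1$ gives
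$$d_k(x)\le\beta_k,\qquad \sum_xd_k(x)\le2^{D-k}\le2^{2-k}n_D\le\beta_kn_D .$$
The weights $d_k(x)/\beta_k$ thus lie in $[0,1]$ and sum to at most $n_D$. A sum of absolute errors with such weights is at most the sum of the $n_D$ largest ones. Since $\tau_k$ contains no segment twice,
$$\mathbb E\sum_{k<D}|e_k|(\tau_k)=\sum_{k<D}\sum_xd_k(x)|e_k(x)|\le\sum_{k<D}\beta_k\|e_k\|_{(n_D)}\le\Delta_D .\tag{4}$$

*Step 2: the predicted trajectory.* Write $R_D=(T_{r_D}\hat W_{D-1})(s,g)$. Let $\tau'_{k-1}$ be the trajectory in step $k$ of Algorithm 1 before loops are erased. By (1) and (2),
$$\mathbb E\big[\hat W_{k-1}(\tau'_{k-1})\mid\tau_k\big]=\begin{cases}R_D,&k=D,\\ Y_k(\tau_k),&k<D.\end{cases}$$
Because $\hat W_{k-1}\ge0$,
$$Y_{k-1}(\tau_{k-1})\le\hat W_{k-1}(\tau_{k-1})+|e_{k-1}|(\tau_{k-1})\le\hat W_{k-1}(\tau'_{k-1})+|e_{k-1}|(\tau_{k-1}).$$
Chaining these relations and using $Y_0=c$ and (4), we obtain
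$$\mathbb E\,c(\tau_0)\le R_D+\mathbb E\sum_{k<D}|e_k|(\tau_k)\le R_D+\Delta_D .\tag{5}$$
This holds for any starting depth. For the selected depth, the right side is $\bar V(s,g)$.

*Step 3: the competing trajectory.* Let $\tau=u_0,\dots,u_h$, and first suppose that $h\ge2$. Now let $D$ satisfy $\ell_{D-1}<h\le\ell_D$. By Lemma 1(i), $D\le K$ and $n_D\le h$.

We define a refinement $\sigma_D,\dots,\sigma_0$ in which $\sigma_k$ is a subsequence of $\tau$ with index gaps at most $\ell_k$. In step $k$, keep each segment whose gap is at most $\ell_{k-1}$. Split every other segment at a uniform choice among $r_k$ positions supplied by Lemma 1(ii). These positions hold distinct states, and no loops arise. The first step is a split, and $\sigma_0=\tau$.

Each of these choices is available in the minima defining $Y_k$, so
$$Y_k(\sigma_k)\le\mathbb E\big[\hat W_{k-1}(\sigma_{k-1})\mid\sigma_k\big]\le\mathbb E\big[Y_{k-1}(\sigma_{k-1})+|e_{k-1}|(\sigma_{k-1})\mid\sigma_k\big].$$
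For $k=D$ the same holds with $R_D$ on the left, because that step is a split. Chaining and applying (4),
$$R_D\le c(\tau)+\mathbb E\sum_{k<D}|e_k|(\sigma_k)\le c(\tau)+\Delta_D .\tag{6}$$
If $h=1$, take $D=1$ and the midpoint $s$. Then $n_D=h$ and $R_1\le c(s,g)+2\Phi_0(1)\le c(\tau)+\Delta_1$.

In both cases,
$$\bar V(s,g)\le R_D+\Delta_D\le c(\tau)+2\Delta_D\le c(\tau)+2\sum_{k<K}\beta_k\Phi_k(h).$$
The inequality $V^*(s,g)\le\mathbb E\,c(\tau_0)$ holds because $\tau_0$ leads from $s$ to $g$. The constant $32$ follows from Lemma 1(iii). If line 1 minimizes $R_D$ alone, combine (5) and (6) with $\Delta_D\le16\Phi(N)$ to get $32\Phi(N)$. ∎

*A deterministic variant.* Let $Z_0=\hat W_0$. For $k\ge1$, let $Z_k(x)=Z_{k-1}(x)$ if $\hat W_{k-1}(x)\le(T_{r_k}\hat W_{k-1})(x)$, and let $Z_k(x)=(T_{r_k}\hat W_{k-1})(x)$ otherwise. These values can be computed from the stored fits. By induction,
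$$0\le Z_k\le\hat W_k+\sum_{i=1}^k|e_i| .$$

When step $j$ splits $(a,b)$, choose the member $m$ of the minimizing set with the least $Z_{j-1}(a,m)+Z_{j-1}(m,b)$. Let $\mu_j(x)$ be the expected number of times that $x$ would have been created from the same $\tau_j$ by uniform draws. A minimum is at most an average, so
$$Z_{j-1}(\tau_{j-1})\le Z_j(\tau_j)+\sum_x\mu_j(x)\sum_{i=1}^{j-1}|e_i(x)|,$$
with $R_D$ in place of $Z_D(\tau_D)$.

As in Lemma 2, $\mu_j\le2/r_j$ and $\sum_x\mu_j(x)\le2^{D-j+1}$. The total weight $\sum_{j>k}\mu_j$ on $|e_k|$ is therefore at most $\lambda_k$ at each entry, and its sum is at most $2^{D-k+1}\le\lambda_kn_D$. Also $c(\tau_0)\le Z_0(\tau_0)+4\Phi(n_D)$, since $\tau_0$ is simple and has at most $4n_D$ segments. Hence $c(\tau_0)\le R_D+144\Phi(n_D)$. Select the depth that minimizes this bound. By (6), the drift is at most $160\Phi(h)$.

**Proof of Proposition 1**

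The *two-route graph* consists of directed paths $u_0,\dots,u_h$ and $v_0,\dots,v_h$ that share only $u_0=v_0=s$ and $u_h=v_h=g$. All other edges between distinct states are missing, and the remaining $N-2h$ states are isolated.

Let the fit assign $\delta_i$ to the $i$-th edge of each route. The true costs vanish on one route and agree with the fit on the other. Either way, the error obeys $\Phi$. The planner has the same input in both cases, so in one of them it misses the free route with probability at least $1/2$. Missing it costs at least $\Phi(h)$. ∎

**Proof of Proposition 2**

(a) Let $V_k=T^kc$ and $J=\log_2N$, so that $V_J=V^*$. Let $G_k(x)$ be the largest cost of a greedy trajectory of depth $k$ for $x$. We claim that
$$G_k\le\hat V_k+(2^{k+1}-1)\epsilon,\qquad \hat V_k\le V_k+(2^{k+1}-1)\epsilon .$$
Both hold for $k=0$. If they hold for $k-1$, the greedy choice and the monotonicity of $T$ give
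$$G_k\le T\hat V_{k-1}+2(2^k-1)\epsilon,\qquad T\hat V_{k-1}\le V_k+2(2^k-1)\epsilon .\tag{7}$$
Accounting for the error of $\hat V_k$ completes the induction. At $k=J$, (7) yields $G_J\le V^*+4(N-1)\epsilon$.

For equality, partition the states into $\{a,b\}$ and a set $X$ containing $s\ne g$. Define, for $0\le k\le J$:

| Pair | $c$ (distinct states) | $\hat V_k$ (including the diagonal) | resulting $T\hat V_k$ for $k<J$ |
|---|---|---|---|
| within $X$ | $0$ | $(2^{k+1}-1)\epsilon$ | $(2^{k+2}-2)\epsilon$ |
| within $\{a,b\}$ | $2\epsilon$ | $\epsilon$ | $2\epsilon$ |
| between the parts | $N\epsilon$ | $(N-1)\epsilon$ | $N\epsilon$ |

All errors have absolute value $\epsilon$. At the root, every midpoint scores $2(N-1)\epsilon$. For a pair with an endpoint in $\{a,b\}$, both $a$ and $b$ are minimizers at every level. Choose $a$ at the last level and $b$ at all others. The trajectory $s,a,b,a,\dots,a,g$ costs $2N\epsilon+2(N-2)\epsilon=4(N-1)\epsilon$, while $V^*(s,g)=0$.

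(b) Let $G^B_k$ be the largest cost of a sequential greedy trajectory with $k+1$ steps. The same induction, now with one recursive term, gives for $k\ge1$
$$G_k^B\le T^B\hat V^B_{k-1}+k\epsilon,\qquad T^B\hat V^B_{k-1}\le(T^B)^kc+k\epsilon .$$
Take $k=N-1$, for which $(T^B)^kc=V^*$. ∎

**Proof of Proposition 3**

Use the two-route graph. Each edge costs $h\eta$, except that $(s,u_1)$ costs $h\eta+\gamma$. The $v$-route is optimal, and any trajectory that does not follow it has drift at least $\gamma$.

In both constructions, each fit equals its target except for the stated entry, which is lowered by $\eta$. The fits are then non-negative, zero on the diagonal, and non-increasing in $k$. No error affects the entries $(s,v_i)$ or $(v_i,g)$ for $0<i<h$. So each such $v_i$ scores at least $V^*(s,g)$ as an intermediate state for $(s,g)$.

(a) Let $h=2^D$ and $\gamma=(D-1)\eta$. Lower $\hat V_k(s,u_{2^k})$ for $0\le k<D$. By induction, this entry is $(k+1)\eta$ below the true distance. For all $k\ge D-1$, the midpoint $u_{h/2}$ therefore scores at most $V^*(s,g)+\gamma-D\eta<V^*(s,g)$ under $\hat V_k$.

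Suppose that the greedy trajectory followed the $v$-route, and take its smallest subtree with endpoints $(s,g)$. The midpoint of this subtree is some $v_i$ with $0<i<h$. The subtree spans at least $h$ steps, so this midpoint was selected using some $\hat V_k$ with $k\ge D-1$. This is a contradiction.

(b) Let $\gamma=(h-2)\eta$. Lower $\hat V^B_k(u_{h-1-k},g)$ for $0\le k\le h-2$. These errors add up, so for all $k\ge h-2$,
$$c(s,u_1)+\hat V^B_k(u_1,g)\le V^*(s,g)+\gamma-(h-1)\eta<V^*(s,g).$$
A trajectory along the $v$-route must leave $s$ with at least $h$ steps remaining. That decision uses some $k\ge h-2$, where $v_1$ is not a minimizer. ∎

**Proof of Theorem 3**

By Lemma 1(i), $2^D<4H$. Hence $wr_k\le wH\le N$ for $k\le D$, and the operators are defined. The member of a set with the least priority is uniform on that set, so the prediction is a refinement of width $w$. The derivation of the first inequality in (5) gives
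$$\mathbb E\,c(\tau_0)\le\mathbb E\,Y_D(s,g)+\mathbb E\sum_{k<D}|e_k|(\tau_k).$$

For the corridor, draw independent uniform states $u_i\in B_i$, with $(s,g)=(u_0,u_h)$. Refine the indices as in Step 3 above, independently of the $u_i$. Given the past, each inserted state is uniform on a union of $r_k$ of the sets $B_i$, which has size $wr_k$. This is again a refinement of width $w$, and the derivation of the first inequality in (6) gives
$$\mathbb E\,Y_D(s,g)\le c_B+\mathbb E\sum_{k<D}|e_k|(\sigma_k).$$

We now bound $\theta$ in Lemma 2. For the corridor, disjointness allows $\theta=1/w$. For the prediction, condition on the past at step $j$. There are at most $M=2^{D-1}$ minimizing sets, each of size $\rho=wr_j$. Conditioning also on the priority $t$ of a fixed state, we find that it is inserted with probability at most
$$\int_0^1\min\{1,M(1-t)^{\rho-1}\}\,dt\le\frac{1+\ln M}{\rho}\le\frac D{wr_j}.$$
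The first inequality follows by splitting the integral at $\min\{1,(\ln M)/\rho\}$. A fixed state is an endpoint with probability at most $1/w$, and $\sum_{j\ge1}1/r_j\le\lambda_0/2=18$. Thus $\theta=19D/w$ is valid for both refinements.

By (3), $\|e_k\|_p\le N^{2/p}\epsilon$. Hölder's inequality gives
$$\sum_xd_k(x)|e_k(x)|\le\|d_k\|_1^{1-1/p}\|d_k\|_\infty^{1/p}\|e_k\|_p .$$
Apply Lemma 2, and then Hölder's inequality over $k$. In either refinement, created segments contribute at most
$$(2^{D+1})^{1-1/p}\,(144\cdot19D)^{1/p}\,\alpha^{-2/p}\epsilon .$$
The unsplit pair $(s,g)$ contributes at most $\mathbb E|e_k(s,g)|\le\alpha^{-2/p}\epsilon$ at each of the $D$ levels. Since $2^D<4H$, $D\le3\log_2H$ and $D\le(2^D)^{1-1/p}D^{1/p}$, the upper bound follows.

For the lower bound, take the two routes of Proposition 1 with $h=H$. Replace each of their $2H$ states by $w$ copies, and join the copies of consecutive states by all forward edges. Let the fit equal $\delta=(H\alpha^2)^{-1/p}\epsilon$ on these edges. The true costs vanish on one route and equal $\delta$ on the other. There are $Hw^2$ errors of size $\delta$, so (3) holds. The free route is a corridor with $c_B=0$. As in Proposition 1, in one of the two cases the planner's expected cost is at least $H\delta/2=\frac12H^{1-1/p}\alpha^{-2/p}\epsilon$. ∎
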